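\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Sharp Regret Bounds for Sample Transfer in\\ Sequential Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent plays $J$ bandit episodes of length $n$, and the mean reward of each arm varies by at most $\epsilon$ across episodes. Rahul and Katewa bounded the regret of sample transfer when all gaps exceed $2\epsilon$, and their bound grows linearly in $J$. We give an algorithm for which an arm whose gap is always at least $\Delta>\epsilon$ costs at most $(1+o(1))\Delta H(\Delta)\log(nJ)$. Here $H(\Delta)$ is given by an explicit renewal function and has order $\Delta/(\Delta-\epsilon)^3$. A lower bound shows that the threshold $\epsilon$ is sharp. It also shows that, for large $J$, the constant is exactly optimal for Gaussian rewards, and optimal up to the factor $1-(\Delta+\epsilon)^2$ for rewards in $[0,1]$.
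\end{abstract}

\section{INTRODUCTION}

In the Multi-armed Bandit (MAB) problem \cite{lai,auer,book}, an agent must pull inferior arms in order to learn that they are inferior. A recommender system that serves a sequence of similar users would like to pay for this exploration once, and not once per user. Transfer learning for bandits \cite{azar} asks when this is possible.

We study this question in the model of Rahul and Katewa \cite{rk}. There are $J$ episodes of length $n$, and the means of an arm in any two episodes differ by at most a known $\epsilon$. Let $\Delta_k^j$ be the gap of arm $k$ in episode $j$, and let $\Delta_k^{\min}$ and $\Delta_k^{\max}$ be its smallest and largest positive values. The main theorem of \cite{rk} states that if $\Delta_k^{\min}>2\epsilon$ for all $k$, then the regret of their algorithm AST-UCB with parameter $\alpha>1$ is at most
\begin{equation}\label{eq:old}
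\sum_{k}\Delta_k^{\max}\bigg[2\alpha\log n\cdot\min\bigg\{\sum_{j:\Delta_k^j>0}\frac1{(\Delta_k^j)^2},\ \frac1{(\Delta_k^{\min}-2\epsilon)^2}\bigg\}+J\,\frac{\alpha+3}{\alpha-1}\bigg].
\end{equation}
We determine how large a gap must be for the cost of exploration to be shared among all episodes, and what the shared cost is.

\medskip\noindent\textbf{Related Work:} The closest results on total regret are due to Wang et al.\ \cite{w21,w22}. They treat $\epsilon$-similar tasks played concurrently \cite{w21}, or in an arbitrary order that includes ours \cite{w22}. An arm with some gap above $5\epsilon$ costs them $O(\log(nJ)/\Delta_k^{\min}+J)$. Their lower bound, for concurrent tasks, rules out a substantial gain for gaps below $\epsilon/4$. The range in between is left open in \cite{w21}. The paper \cite{rk2} assumes only that consecutive episodes are similar, and its bounds are linear in $J$.

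A second line of work studies one target bandit with biased prior data. Cheung and Lyu \cite{cl} obtain order-optimal bounds. Prevost et al.\ \cite{p25,p26} obtain exact distribution-dependent constants, and \cite{p26} allows adaptively collected data and several sources. For a single target, these constants are finer than any bound in terms of gaps. However, these works take the prior samples as given. In our problem the agent decides how many samples to collect in every episode, and pays for all of them. Finally, if one arm is best in every episode, Tsallis-INF \cite{zs} has regret logarithmic in $nJ$. Its guarantee is relative to a fixed arm, and does not control our regret when the best arm changes.

\medskip Our contributions are as follows.

\noindent(i) We give an algorithm with a finite-time bound that holds for all $n$, $J$, $\epsilon$ and all gaps (Theorem~\ref{thm:up}). Compared with \eqref{eq:old}, the threshold falls from $2\epsilon$ to $\epsilon$, the growth in $J$ falls from linear to logarithmic, and the coefficient of $\log n$ falls by a factor of at least $4\alpha$.

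\noindent(ii) We prove a matching worst-case lower bound (Theorem~\ref{thm:low}). This settles the sequential counterpart of the question left open in \cite{w21}.

\noindent(iii) We show that optimality on every individual instance is impossible, even up to a factor $o(J^{2/3})$ (Proposition~\ref{prop}).

\medskip\noindent\textbf{Notations:} We write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$ and $x_+^2=(x_+)^2$. The indicator of an event $E$ is $\one\{E\}$. Logarithms are natural.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

There are $K$ arms, and episode $j\in[J]$ consists of the times $(j-1)n+1,\dots,jn$. At time $t$ the agent pulls an arm $I_t$. A pull of arm $k$ in episode $j$ returns a fresh independent reward $X$, whose law depends only on $(k,j)$ and has unknown mean $\mu_k^j\in[0,1]$. We assume that
\begin{equation}\label{eq:sg}
\E\, e^{\lambda(X-\mu_k^j)}\le e^{\lambda^2/8}\qquad\text{for all }\lambda\in\mathbb R .
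\end{equation}
By Hoeffding's lemma, this covers the $[0,1]$-valued rewards of \cite{rk}. It also covers Gaussian rewards with variance $1/4$.

\begin{assumption}\label{as}
For a known $\epsilon\in(0,1]$, we have $|\mu_k^i-\mu_k^j|\le\epsilon$ for all $k\in[K]$ and $i,j\in[J]$.
\end{assumption}

Put $\mu_*^j=\max_k\mu_k^j$ and $\Delta_k^j=\mu_*^j-\mu_k^j$. Assumption~\ref{as} implies $|\mu_*^i-\mu_*^j|\le\epsilon$. Let $N_k^j$ be the number of pulls of arm $k$ in episode $j$. The pseudo-regret is
\[
R_J=\sum_{k=1}^K R_{J,k},\qquad R_{J,k}=\sum_{j=1}^J\Delta_k^j\,\E N_k^j .
\]

For lower bounds we fix a reward family, either Bernoulli or Gaussian with variance $1/4$. A policy may depend on $n,J,K$ and $\epsilon$. It is \emph{consistent} if, for fixed $J$ and $n\to\infty$, it has $R_J=o(n^a)$ for every $a>0$ on every instance of the family that satisfies Assumption~\ref{as}.

\section{SEGMENTED SAMPLE TRANSFER UCB (SST-UCB)}

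As in \cite{rk,cl}, our index is the minimum of two upper confidence bounds, one from the current episode and one from all samples. The new ingredient is the second bound.

\subsection{UCB Within an Episode}

Let $X_1,X_2,\dots$ be the rewards of one arm, in the order in which they are observed. A \emph{block} is a nonempty interval $B$ of indices. Its \emph{score} at level $\theta\in\mathbb R$ is
\begin{align}
W(B,\theta)&=\frac{2}{|B|+1}\Big(\sum_{u\in B}(\theta-X_u)\Big)_+^2-3\log(|B|+1)\nonumber\\
&=\max_{g\ge0}\Big\{\sum_{u\in B}\big[4g(\theta-X_u)-2g^2\big]-2g^2\Big\}-3\log(|B|+1).\label{eq:W}
\end{align}
The score is continuous and nondecreasing in $\theta$. A large score is evidence that some means in the block lie below $\theta$. The next lemma is the standard Gaussian mixture computation (see, e.g., \cite{aps}).

\begin{lemma}\label{lem:block}
Let $(X_u)$ be adapted to a filtration $(\mathcal G_u)$. Suppose that, given $\mathcal G_{u-1}$, the variable $X_u$ has mean $a_u\ge\theta$ and satisfies \eqref{eq:sg} around this mean. Then every fixed block $B=\{v+1,\dots,v+s\}$ satisfies $\E[e^{W(B,\theta)}\mid\mathcal G_v]\le(s+1)^{-5/2}$.
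\end{lemma}
\begin{proof}
Let $M=\sum_{u\in B}(a_u-X_u)$. Then $(\sum_{u\in B}(\theta-X_u))_+\le|M|$ and $\E[e^{\lambda M}\mid\mathcal G_v]\le e^{s\lambda^2/8}$. For an independent standard normal $Z$,
\[
\E\big[e^{2M^2/(s+1)}\mid\mathcal G_v\big]=\E\big[e^{2ZM/\sqrt{s+1}}\mid\mathcal G_v\big]\le\E\, e^{sZ^2/(2(s+1))}=\sqrt{s+1}.
\]
Multiplying by $(s+1)^{-3}$ gives the claim.
\end{proof}

Fix a parameter $L\ge0$, and consider the samples of arm $k$ observed in the current episode before time $t$. The first index is
\begin{equation}\label{eq:q1}
q_{1k}(t)=\sup\{\theta:\ W(B,\theta)\le L\text{ for every initial block $B$ of these samples}\}.
\end{equation}
It equals $+\infty$ if there are no such samples, and it is nonincreasing within an episode.

\subsection{SST-UCB Algorithm}

Assumption~\ref{as} gives $\mu_k^j\le\min_i\mu_k^i+\epsilon$. We therefore seek a confidence bound on the \emph{smallest} mean of the arm, whereas the pooled estimate of \cite{rk} targets an average of its means. To get one, we cut the samples into blocks and add up the evidence of the blocks.

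A \emph{segmentation} of the samples of arm $k$ consists of a set $D\subseteq[J]$ of discarded episodes and disjoint blocks $B_1,\dots,B_p$, $p\ge1$. The union of the blocks must be an initial part of the list of samples from episodes outside $D$. A block may span many episodes. The score of the segmentation at level $\theta$ is
\[
\sum_{i=1}^pW(B_i,\theta)-|D|\log J .
\]
Using all samples of arm $k$ observed before time $t$, the second index is
\begin{equation}\label{eq:q2}
q_{2k}(t)=\epsilon+\sup\{\theta:\ \text{every segmentation has score at most $L$ at level }\theta\}.
\end{equation}
It equals $+\infty$ until the arm is first pulled, and it is nonincreasing over the whole horizon. By continuity and monotonicity of the scores, $q_{2k}(t)\ge\theta+\epsilon$ holds exactly when all scores at level $\theta$ are at most $L$. The analogous statement holds for $q_{1k}(t)\ge\theta$.

\begin{algorithm}[h]
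\caption{SST-UCB}
\begin{algorithmic}
\Require $n$, $J$, $K$, $\epsilon$ and $L$
\For{$t=1,\dots,nJ$}
\State compute $q_k(t)=\min\{q_{1k}(t),q_{2k}(t)\}$ for each $k$ from \eqref{eq:q1} and \eqref{eq:q2}
\State pull $I_t\in\arg\max_kq_k(t)$, breaking ties by a fixed rule
\EndFor
\end{algorithmic}
\end{algorithm}

No pull is forced at the start of an episode, since that alone would cost order $J$. For $s$ samples and a given $\theta$, the best score can be computed in $O(s^2)$ steps by the dynamic program for optimal partitioning \cite{jackson}, with one extra move that skips an episode. Taking the tightest bound over many windows of samples is an idea also used for rotting bandits \cite{seznec}.

\begin{lemma}\label{lem:valid}
Under any sampling rule, for every arm $k$ and episode $j$,
\[
\Pr\{q_k(t)<\mu_k^j\text{ for some $t$ in episode }j\}\le2e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $\rho=\sum_{s\ge1}(s+1)^{-5/2}<0.35$. We apply Lemma~\ref{lem:block} to lists of samples, with $\mathcal G_{u-1}$ the information available just before the $u$th sample is revealed. Each list is continued after its last sample by the constant $\theta$.

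For the first index, take $\theta=\mu_k^j$ and the samples of episode $j$. Markov's inequality and a union bound over initial blocks give a failure probability of at most $\rho e^{-L}$.

For the second index, take $\theta=\mu_k^j-\epsilon$, which is at most every $\mu_k^i$. Fix $D$ and block lengths $s_1,\dots,s_p$, and use the list of samples from episodes outside $D$. By successive conditioning, $\E\prod_ie^{W(B_i,\theta)}\le\prod_i(s_i+1)^{-5/2}$. The failure probability is thus at most
\[
e^{-L}\sum_{D\subseteq[J]}J^{-|D|}\sum_{p\ge1}\rho^p=e^{-L}\Big(1+\frac1J\Big)^J\frac{\rho}{1-\rho}\le1.5\,e^{-L}.\qedhere
\]
\end{proof}

\section{REGRET ANALYSIS}

We first define the constant that appears in both the upper and the lower bound. Let $Y_1,Y_2,\dots$ be i.i.d.\ with $\Pr\{Y_1>z\}=(1-z)^2$ for $z\in[0,1]$. Let $T_0=0$ and $T_i=Y_1+\dots+Y_i$. Define
\begin{equation}\label{eq:H}
U(x)=\sum_{i\ge0}\Pr\{T_i\le x\},\qquad H(\Delta)=\frac{1}{2(\Delta-\epsilon)^2}\,U\Big(\frac{\epsilon}{\Delta-\epsilon}\Big)\quad\text{for }\Delta>\epsilon,
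\end{equation}
and put $H(\Delta)=\infty$ for $\Delta\le\epsilon$.

\begin{lemma}\label{lem:ren}
(i) For $x\ge0$ we have $\max\{1,3x\}\le U(x)\le1+3x$. For $x\in[0,1]$ we have $U(x)=e^x(\cos x+\sin x)$ and $(1-x)^2U(x)\le1$.

(ii) Let $\gamma>0$, $\chi(z)=\one\{0\le z<\gamma\}$ and $\phi(z)=(1-z/\gamma)^2\chi(z)$. There is a measure $\pi$ on $[0,\epsilon]$ with total mass $U(\epsilon/\gamma)$ such that, for every $z\in[0,\epsilon]$,
\[
\int\phi(y-z)\,\pi(dy)=1,\qquad\int\chi(y-z)\,\pi(dy)\le4 .
\]
\end{lemma}
\begin{proof}
Let $\sigma=\min\{i:T_i>x\}$, so that $U(x)=\E\sigma\ge1$. Since $\E Y_1=1/3$, Wald's identity gives $U(x)=3x+3\E[T_\sigma-x]$. The mean overshoot lies in $[0,1/3]$, because $\E[Y_1-z\mid Y_1>z]=(1-z)/3$. This proves the first claim.

On $[0,1]$, conditioning on $Y_1$ gives $U(x)=1+\int_0^x2(1-x+z)U(z)\,dz$. Hence $U''=2U'-2U$ with $U(0)=1$ and $U'(0)=2$, which gives the closed form. Next, for all $x\ge0$,
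\begin{equation}\label{eq:id}
\sum_{i\ge0}\E\big[(1-(x-T_i))_+^2\,\one\{T_i\le x\}\big]=\sum_{i\ge0}\Pr\{T_i\le x<T_{i+1}\}=1 .
\end{equation}
For $x\le1$ the left side is at least $(1-x)^2U(x)$. This proves (i).

For (ii), set $\pi(A)=\sum_{i\ge0}\Pr\{\epsilon-\gamma T_i\in A\}$ for $A\subseteq[0,\epsilon]$, and let $x=(\epsilon-z)/\gamma$. The first integral is \eqref{eq:id}. The second is the expected number of $T_i$ in $(x-1,x]$. Restarting the walk at its first visit to this interval bounds that number by $U(1)\le4$.
\end{proof}

In particular,
\begin{equation}\label{eq:Hb}
\frac{\max\{\Delta-\epsilon,3\epsilon\}}{2(\Delta-\epsilon)^3}\le H(\Delta)\le\frac{\Delta+2\epsilon}{2(\Delta-\epsilon)^3}\quad(\Delta>\epsilon),\qquad H(\Delta)\le\frac1{2(\Delta-2\epsilon)^2}\quad(\Delta>2\epsilon).
\end{equation}

For $h\ge1/2$, an integer $\ell\ge0$ and $g\in(0,1]$, define
\[
\Phi(h,\ell)=\min_{m\in\{3,4,\dots\}}\frac{m^2h}{m^2-5}\Big[L+\ell\log J+4(m+\ell)\log\big(5(m+\ell)m^2h\big)\Big],\qquad
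\Psi(g)=g\,\Phi\Big(\frac1{2g^2},0\Big).
\]
To first order in $L$, these are $hL$ and $L/(2g)$.

\begin{theorem}\label{thm:up}
Let $\delta=2nJe^{-L}$. Under Assumption~\ref{as}, SST-UCB satisfies, for every arm $k$,
\begin{equation}\label{eq:a}
R_{J,k}\le\sum_{j:\Delta_k^j>0}\Psi(\Delta_k^j)+\delta .
\end{equation}
Moreover, for every $\Delta\in(\epsilon,1]$, with $\ell=|\{j:\Delta_k^j<\Delta\}|$,
\begin{equation}\label{eq:b}
R_{J,k}\le\Delta\,\Phi\big(H(\Delta),\ell\big)+\sum_{j:\,0<\Delta_k^j<\Delta}\Psi(\Delta_k^j)+\Big(1+\frac{18\Delta\epsilon}{\Delta-\epsilon}\Big)\delta .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The algorithm does not know $\Delta$, so $\Delta$ may be chosen separately for each arm. Taking $m=\lceil L^{1/3}\rceil$ for large $L$ gives the following.

\begin{corollary}\label{cor}
Run SST-UCB with $L=\log(nJ)$.

(i) Suppose that $\Delta_k^j\ge\Delta>\epsilon$ for all $j$. As $nJ\to\infty$ in any manner,
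\[
R_{J,k}\le\Delta H(\Delta)\log(nJ)+O\big((\log nJ)^{1/3}\log\log nJ\big),
\]
where the implied constant depends only on $\Delta$ and $\epsilon$.

(ii) For every fixed $J$ and every instance,
\[
\limsup_{n\to\infty}\frac{R_{J,k}}{\log n}\le\min\bigg\{\sum_{j:\Delta_k^j>0}\frac1{2\Delta_k^j},\ \inf_{\epsilon<\Delta\le1}\Big[\Delta H(\Delta)+\sum_{j:\,0<\Delta_k^j<\Delta}\frac1{2\Delta_k^j}\Big]\bigg\}.
\]
In particular, SST-UCB is consistent.
\end{corollary}

We now compare these bounds with earlier ones. First, transfer needs only a gap above $\epsilon$. The condition applies arm by arm and episode by episode, and the best arm may change.

Second, take $\Delta=\Delta_k^{\min}$ in part (ii) and use \eqref{eq:Hb}. Both branches of the minimum in \eqref{eq:old} then improve by a factor of at least $4\alpha$. In the second branch the factor tends to infinity as $\Delta_k^{\min}\downarrow2\epsilon$.

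Third, an arm that is optimal in one episode has gap at most $2\epsilon$ in every episode. Under the hypothesis of \eqref{eq:old}, each arm is therefore either always optimal or covered by part (i). The whole regret is then logarithmic in $J$.

Fourth, an arm with some gap above $5\epsilon$, as in \cite{w21,w22}, has all gaps above $3\epsilon$. For such an arm, part (i) has coefficient below $3/\Delta_k^{\min}$ and no additive term of order $J$.

The next result shows that both the threshold and the constant are sharp.

\begin{theorem}\label{thm:low}
Let $K\ge2$, $J\ge1$, $\Delta>0$ and $\Delta+\epsilon<1$. Put $\kappa=1$ for the Gaussian family and $\kappa=1-(\Delta+\epsilon)^2$ for the Bernoulli family. There is an instance satisfying Assumption~\ref{as}, with $\Delta_k^j=\Delta$ for all $k\ge2$ and all $j$, on which every consistent policy has
\[
\liminf_{n\to\infty}\frac{R_{J,k}}{\log n}\ge\kappa\Big(\frac{2\Delta}{J}+\frac1{\Delta H(\Delta)}\Big)^{-1}\qquad\text{for all }k\ge2 .
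\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For an arm whose positive gaps are at least $\Delta$, Corollary~\ref{cor} gives the coefficient $\min\{J/(2\Delta),\Delta H(\Delta)\}$. In the Gaussian case, Theorem~\ref{thm:low} matches this exactly when $\Delta\le\epsilon$, exactly as $J\to\infty$ when $\Delta>\epsilon$, and within a factor $2$ for every $J$. The Bernoulli case loses only the further factor $\kappa$. Thus the worst-case coefficient of $\log n$ stays bounded in $J$ if and only if $\Delta>\epsilon$, and its cubic growth as $\Delta\downarrow\epsilon$ is unavoidable. In the hard instance all means drift downward, so old samples gradually stop showing that an arm is inferior and must be replaced.

This optimality is in the worst case over instances with a given minimum gap. Unlike in the single-target problem \cite{p25}, no policy is optimal on every instance.

\begin{proposition}\label{prop}
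Let $K=2$, $J\ge2$ and $\epsilon\le1/8$, and fix either reward family. For every consistent policy, there are an instance and a second consistent policy, with regret $R_J'$, such that $\limsup_{n\to\infty}R_J/R_J'\ge J^{2/3}/36$.
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\section{NUMERICAL COMPARISON}

The table lists $\Delta$ times the coefficient of $\log n$, for one arm with constant gap $\Delta$ and for large fixed $J$. The entries are evaluated from \eqref{eq:old}, \eqref{eq:H} and Lemma~\ref{lem:ren}; they are not simulations. We have not optimized the lower-order terms of Theorem~\ref{thm:up}, and they can dominate at short horizons.

\begin{center}
\begin{tabular}{l|cccccc}
$\Delta/\epsilon$ & $5$ & $3$ & $2.25$ & $2$ & $1.5$ & $\le1$\\\hline
Bound \eqref{eq:old}, $\alpha\downarrow1$ & $5.56$ & $18$ & $162$ & not covered & not covered & not covered\\
SST-UCB & $1.22$ & $2.52$ & $5.10$ & $7.51$ & $\le31.5$ & $J/2$
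\end{tabular}
\end{center}

\section{CONCLUSION}

In the worst case, exploration can be shared among arbitrarily many $\epsilon$-similar episodes exactly when the gap exceeds $\epsilon$. Its cost is then governed by a renewal function, and SST-UCB attains this cost without knowing the gaps. It remains open to remove the factor $\kappa$ for bounded rewards, and to decide whether the exponent $2/3$ in Proposition~\ref{prop} is tight.

\section*{APPENDIX A: Proof of Theorem \ref{thm:up}}

We start with two lemmas. The first turns a bound on scores into a bound in expectation.

\begin{lemma}\label{lem:stop}
Let $\theta\le1$, $\Lambda\ge0$ and an integer $r\ge2$ be constants. Consider pulls $u=1,\dots,\tau$ of one arm, with rewards $X_u$ and means $a_u$. Assume that the event $\{u\le\tau\}$ and a number $g_u\in[0,1]$ are determined before $X_u$ is revealed. Assume also that, whenever $\tau\ge2$, the pulls $1,\dots,\tau-1$ can be cut into at most $r$ blocks, with $g_u$ constant on each, whose scores at level $\theta$ sum to at most $\Lambda$. Then
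\[
\E\sum_{u\le\tau}\big[4g_u(\theta-a_u)-2g_u^2\big]\le\Lambda+4r\big(1+\log(1+\E\tau)\big).
\]
\end{lemma}
\begin{proof}
Let $\xi_u=4g_u(\theta-X_u)-2g_u^2$. Since $\tau\le nJ$, the left side equals $\E\sum_{u\le\tau}\xi_u$. Applying \eqref{eq:W} to each block, with its own value of $g$, gives
\[
\sum_{u<\tau}\xi_u\le\Lambda+r\big(2+3\log(1+\tau)\big).
\]
This is trivial if $\tau\le1$. For the last pull, put $\zeta_u=4g_u(a_u-X_u)-2g_u^2$. When $\tau\ge1$,
\[
\xi_\tau\le4+\zeta_\tau\le4+\log\Big(1+\sum_{u\le\tau}e^{\zeta_u}\Big).
\]
By \eqref{eq:sg}, $\E\sum_{u\le\tau}e^{\zeta_u}\le\E\tau$. Jensen's inequality now gives $\E\sum_{u\le\tau}\xi_u\le\Lambda+2r+4+(3r+1)\log(1+\E\tau)$. The claim follows since $r\ge2$.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $h\ge1/2$ and $V,c\in[0,\infty)$. Suppose that for every integer $m\ge3$, with $r=m+\ell$,
\[
V\le h\big[L+\ell\log J+4r(1+\log(1+V))\big]+\frac{4V}{m^2}+c .
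\]
Then $V\le\Phi(h,\ell)+9c/4$.
\end{lemma}
\begin{proof}
For $A>0$ we have $1+\log(1+V)\le\log A+(1+V)/A$. Take $A=4rm^2h$, and note that $1/m^2\le4rh\log(5/4)$. This gives
\[
(1-5/m^2)V\le h\big[L+\ell\log J+4r\log(5rm^2h)\big]+c .
\]
Divide by $1-5/m^2\ge4/9$ and minimize over $m$.
\end{proof}

Call the pull at time $t$ in episode $j$ \emph{regular} if $q_{I_t}(t)\ge\mu_*^j$, and \emph{irregular} otherwise. At an irregular pull, the index of every optimal arm is below its mean. Apply Lemma~\ref{lem:valid} to one optimal arm in each episode. It follows that the expected number of irregular pulls is at most $\delta$. Each of them costs at most $1$.

\medskip\noindent\emph{Step 1: one episode.} Suppose that $g=\Delta_k^j>0$. Let $\tau_j$ be the number of pulls of arm $k$ in episode $j$ that are made while $q_{1k}\ge\mu_*^j$. Since $q_{1k}$ is nonincreasing within the episode, these are the first $\tau_j$ pulls of the arm in the episode. All later ones are irregular. The block of the first $\tau_j-1$ samples has score at most $L$ at level $\mu_*^j$. Lemma~\ref{lem:stop}, with $g_u=g$ and $r=m$, gives
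\[
2g^2\,\E\tau_j\le L+4m\big(1+\log(1+\E\tau_j)\big)\qquad\text{for all }m\ge3 .
\]
By Lemma~\ref{lem:solve},
\begin{equation}\label{eq:one}
\Delta_k^j\,\E\tau_j\le\Psi(\Delta_k^j).
\end{equation}
Summing over $j$ and adding the irregular pulls proves \eqref{eq:a}. Note that the proof of \eqref{eq:one} is valid under any sampling rule, and also conditionally on the earlier episodes.

\medskip\noindent\emph{Step 2: the depth of a pull.} Fix $\Delta\in(\epsilon,1]$. Put
\[
\gamma=\Delta-\epsilon,\qquad D=\{j:\Delta_k^j<\Delta\},\qquad\bar\mu=\max_j\mu_*^j .
\]
Then $|D|=\ell$, and every $\mu_*^j$ lies in $[\bar\mu-\epsilon,\bar\mu]$. Number the pulls of arm $k$ in episodes outside $D$ by $u=1,2,\dots$. Let $a_u$ and $\Delta_u\ge\Delta$ be the mean and the gap at pull $u$. Let $\iota_u$ be the indicator that the pull is irregular, and let $\beta_u$ be the value of $q_{2k}$ when it is made. Its \emph{depth} is
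\[
y_u=(\bar\mu-\beta_u)_+ .
\]
All of these are determined before the reward is revealed, and $y_u$ is nondecreasing in $u$.

A regular pull in episode $j$ has $\mu_*^j\le\min\{\beta_u,\bar\mu\}=\bar\mu-y_u$. Hence it has $y_u\le\epsilon$ and $a_u\le\bar\mu-y_u-\Delta_u$. Every pull has $a_u\le\bar\mu-\Delta_u$. Therefore
\begin{equation}\label{eq:depth}
a_u\le\bar\mu-y_u-\Delta_u+\epsilon\iota_u\qquad\text{whenever }y_u\le\epsilon .
\end{equation}
Define two finite measures on $[0,\epsilon]$ by
\[
\nu(A)=\E\sum_u\frac{\Delta_u}{\Delta}\one\{y_u\in A\},\qquad\omega(A)=\E\sum_u\iota_u\one\{y_u\in A\}.
\]
Let $V=\nu([0,\epsilon])$, and note that $\omega([0,\epsilon])\le\delta$. Pulls of depth greater than $\epsilon$ are irregular. Using \eqref{eq:one} for the episodes in $D$, we get
\begin{equation}\label{eq:split}
R_{J,k}\le\Delta V+\sum_{j:\,0<\Delta_k^j<\Delta}\Psi(\Delta_k^j)+\delta .
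\end{equation}

\medskip\noindent\emph{Step 3: a renewal inequality for $\nu$.} Fix $y\in[0,\epsilon]$ and an integer $m\ge3$. Put $\theta=\bar\mu-\epsilon-y$ and $r=m+\ell$. Let $\tau$ be the number of pulls of depth at most $y$; these are the pulls $1,\dots,\tau$. For $u\le\tau$ let
\[
G_u=(\gamma-(y-y_u))_+\in[0,\gamma].
\]
Let $g_u$ be the largest element of $\{0,\gamma/m,\dots,(m-1)\gamma/m\}$ that does not exceed $G_u$. Then $0\le G_u-g_u\le\gamma/m$, and $g_u$ is nondecreasing in $u$.

Suppose that $\tau\ge2$. Cut the pulls $1,\dots,\tau-1$ wherever $g_u$ changes, and wherever samples from an episode in $D$ intervene. There are at most $m-1+\ell$ cuts, so there are at most $r$ blocks. Together with $D$, they form a segmentation that is available when pull $\tau$ is made. Since $\beta_\tau\ge\bar\mu-y=\theta+\epsilon$, its score at level $\theta$ is at most $L$. We apply Lemma~\ref{lem:stop} with $\Lambda=L+\ell\log J$ and use $\E\tau\le V$:
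\begin{equation}\label{eq:Lp}
\E\sum_{u\le\tau}\big[4g_u(\theta-a_u)-2g_u^2\big]\le L':=L+\ell\log J+4r\big(1+\log(1+V)\big).
\end{equation}

Terms with $G_u=0$ vanish. If $G_u>0$, then \eqref{eq:depth} gives $\theta-a_u\ge G_u+(\Delta_u-\Delta)-\epsilon\iota_u$. Hence
\begin{align*}
4g_u(\theta-a_u)-2g_u^2&\ge(4g_uG_u-2g_u^2)+4g_u(\Delta_u-\Delta)-4\gamma\epsilon\iota_u\\
&\ge\frac{\Delta_u}{\Delta}\,(4g_uG_u-2g_u^2)-4\gamma\epsilon\iota_u\\
&\ge\frac{\Delta_u}{\Delta}\Big(2G_u^2-\frac{2\gamma^2}{m^2}\Big)-4\gamma\epsilon\iota_u .
\end{align*}
The second line uses $4g_uG_u-2g_u^2\le4g_u\Delta$. The third uses $4gG-2g^2=2G^2-2(G-g)^2$.

In the notation of Lemma~\ref{lem:ren}, the conditions $u\le\tau$ and $G_u>0$ together say that $\chi(y-y_u)=1$, and then $G_u^2=\gamma^2\phi(y-y_u)$. Substituting in \eqref{eq:Lp} and dividing by $2\gamma^2$, we obtain for every $y\in[0,\epsilon]$
\begin{equation}\label{eq:renew}
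\int\phi(y-z)\,\nu(dz)\le\frac{L'}{2\gamma^2}+\frac1{m^2}\int\chi(y-z)\,\nu(dz)+\frac{2\epsilon}{\gamma}\int\chi(y-z)\,\omega(dz).
\end{equation}

\medskip\noindent\emph{Step 4: solving the inequality.} The constant $L'$ does not depend on $y$. Integrate \eqref{eq:renew} against $\pi(dy)$. By Tonelli's theorem and Lemma~\ref{lem:ren}(ii),
\[
V\le H(\Delta)L'+\frac{4V}{m^2}+\frac{8\epsilon\delta}{\gamma}.
\]
Since $H(\Delta)\ge1/2$, Lemma~\ref{lem:solve} gives $V\le\Phi(H(\Delta),\ell)+18\epsilon\delta/\gamma$. Inserting this in \eqref{eq:split} proves \eqref{eq:b}.\qed

\section*{APPENDIX B: Proof of Theorem \ref{thm:low}}

Let $d(p,q)$ be the Kullback--Leibler divergence between the members of the family with means $p$ and $q$, and let $d^+(p,q)=d(p,\max\{p,q\})$. In the Gaussian case $d(p,q)=2(p-q)^2$. In the Bernoulli case $d(p,q)=\int_p^q\frac{v-p}{v(1-v)}\,dv$. Thus in both cases, for $0<w<1$,
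\begin{equation}\label{eq:kl}
d(p,q)\le\frac{2(p-q)^2}{1-w^2}\qquad\text{for }p,q\in\Big[\frac{1-w}2,\frac{1+w}2\Big].
\end{equation}
The next lemma is the Lai--Robbins argument \cite{lai}. Its form for one source of prior data appears in \cite{p25,p26}.

\begin{lemma}\label{lem:com}
Consider a consistent policy and an instance with means in $(0,1)$ in which arm $k$ is never optimal. Suppose that $\E N_k^j/\log n\to x_j<\infty$ for all $j$ along some sequence $n\to\infty$. Then, for every $j$,
\[
x_j\,d(\mu_k^j,\mu_*^j)+\sum_{i<j}x_i\,d^+(\mu_k^i,\mu_*^j-\epsilon)\ge1 .
\]
\end{lemma}
\begin{proof}
For small $\eta>0$, change the means of arm $k$ to $\lambda^j=\mu_*^j+\eta$ and $\lambda^i=\max\{\mu_k^i,\lambda^j-\epsilon\}$ for $i\ne j$. The new instance satisfies Assumption~\ref{as}. Indeed, taking a maximum with a constant does not increase differences, and
\[
\lambda^j-\epsilon\le\lambda^i\le\max\{\mu_k^j+\epsilon,\lambda^j\}\le\lambda^j+\epsilon .
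\]

Let $P$ and $\tilde P$ be the laws of the first $j$ episodes under the old and new instances. Let $\tilde R_J$ be the regret on the new one. The divergence decomposition \cite[Lemma 15.1]{book}, with each pair $(k,i)$ treated as an arm, gives
\[
\mathrm{KL}(P,\tilde P)=\sum_{i\le j}\E N_k^i\;d(\mu_k^i,\lambda^i).
\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $P(E)+\tilde P(E^c)\ge\frac12e^{-\mathrm{KL}(P,\tilde P)}$ for every event $E$. With $E=\{N_k^j>n/2\}$ we get
\[
R_J+\tilde R_J\ge\frac n4\min\{\Delta_k^j,\eta\}\,e^{-\mathrm{KL}(P,\tilde P)}.
\]
Consistency now forces $\sum_{i\le j}x_i\,d(\mu_k^i,\lambda^i)\ge1$. Let $\eta\downarrow0$.
\end{proof}

Put $\gamma=\Delta-\epsilon$. For numbers $0\le y_1\le\dots\le y_J\le\epsilon$ chosen below, consider the instance
\[
\mu_1^j=\frac{1+\Delta+\epsilon}{2}-y_j,\qquad\mu_k^j=\mu_1^j-\Delta\quad(k\ge2).
\]
It satisfies Assumption~\ref{as}. Fix $k\ge2$. We may assume that the limit inferior in the theorem is finite. Choose a sequence of $n$ that attains it and along which all the limits $x_j$ exist. The limit inferior then equals $\Delta\sum_jx_j$. Lemma~\ref{lem:com}, together with \eqref{eq:kl} for $w=\Delta+\epsilon$ in the Bernoulli case, gives
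\begin{equation}\label{eq:lp}
2\Delta^2x_j+2\sum_{i<j}x_i\big(\gamma-(y_j-y_i)\big)_+^2\ge\kappa\qquad\text{for all }j\in[J].
\end{equation}

If $\gamma\le0$, take all $y_j=0$. The sum in \eqref{eq:lp} vanishes, so $\Delta\sum_jx_j\ge\kappa J/(2\Delta)$, as claimed.

If $\gamma>0$, let $Q$ be the quantile function of the probability measure $\pi/U(\epsilon/\gamma)$ from Lemma~\ref{lem:ren}, and take $y_j=Q(j/J)$. For $j>i$ and $v\in((j-1)/J,j/J]$ we have $y_i\le Q(v)\le y_j$. Since $\phi$ is nonnegative, and nonincreasing on $[0,\infty)$,
\[
\frac1J\sum_{j>i}\phi(y_j-y_i)\le\int_0^1\phi(Q(v)-y_i)\,dv=\frac1{U(\epsilon/\gamma)} .
\]
Averaging \eqref{eq:lp} over $j$ therefore gives
\[
\kappa\le\sum_ix_i\Big[\frac{2\Delta^2}{J}+\frac{2\gamma^2}{J}\sum_{j>i}\phi(y_j-y_i)\Big]\le\Big(\frac{2\Delta^2}{J}+\frac1{H(\Delta)}\Big)\sum_ix_i .
\]
This is the claimed bound on $\Delta\sum_ix_i$.\qed

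\section*{APPENDIX C: Proof of Proposition \ref{prop}}

Let $g=\epsilon J^{-1/3}$ and $L=\log(nJ)$. We use two instances, in both of which arm 1 always has mean $1/2$ and arm 2 has gap $\epsilon+g$ in episode 1. In all later episodes, the gap of arm 2 is $2\epsilon$ in instance $\mathsf A$ and $g$ in instance $\mathsf B$. Both satisfy Assumption~\ref{as}. All means lie in $[1/4,1/2]$, where $d(p,q)\le3(p-q)^2$ by \eqref{eq:kl}.

\medskip\noindent\emph{A good policy for $\mathsf A$.} By Corollary~\ref{cor}(ii) with $\Delta=2\epsilon$ and by \eqref{eq:Hb}, SST-UCB has $\limsup R_J'/\log n\le9/(2\epsilon)$ on $\mathsf A$.

\medskip\noindent\emph{A good policy for $\mathsf B$.} For large $n$, pull arm 2 for the first $s=\lceil L/g^2\rceil$ steps and then follow SST-UCB. Lemma~\ref{lem:valid} and \eqref{eq:one} remain valid. So \eqref{eq:a} holds with an extra term $s$, and this policy is consistent.

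On $\mathsf B$, let $F$ be the event that the block of these $s$ samples has score at most $L$ at level $1/2-\epsilon$. This score divided by $L$ tends to $2$ in probability, so $\Pr(F)\to0$. Outside $F$, the index of arm 2 stays below $1/2$ after step $s$, so all its further pulls are irregular. We apply \eqref{eq:one} to episode 1, and its conditional form to the later episodes. This gives
\[
R_J'\le(\epsilon+g)s+\Psi(\epsilon+g)+\Pr(F)\,J\,\Psi(g)+\delta .
\]
Hence $\limsup R_J'/\log n\le2\epsilon/g^2+1/(2\epsilon)\le3J^{2/3}/\epsilon$.

\medskip\noindent\emph{No policy is good for both.} Take any consistent policy. Choose a sequence of $n$ along which $\E N_2^j/\log n\to x_j\in[0,\infty]$ on $\mathsf B$ for all $j$. If some $x_j$ is infinite, the claim holds on $\mathsf B$, so assume that all are finite. The two instances agree in episode 1, so $x_1$ is also the limit on $\mathsf A$.

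If $x_1\ge1/(6g^2)$, then on $\mathsf A$ we have $\limsup R_J/\log n\ge J^{2/3}/(6\epsilon)$. The ratio to the good policy for $\mathsf A$ is then at least $J^{2/3}/27$.

Otherwise, apply Lemma~\ref{lem:com} to $\mathsf B$ with $j\ge2$. The terms with $2\le i<j$ vanish because $g\le\epsilon$. Thus $3g^2(x_j+x_1)\ge1$, and so $x_j\ge1/(6g^2)$. On $\mathsf B$ we get $\limsup R_J/\log n\ge(J-1)/(6g)\ge J^{4/3}/(12\epsilon)$. The ratio to the good policy for $\mathsf B$ is then at least $J^{2/3}/36$.\qed

\begin{thebibliography}{99}\small
\bibitem{lai} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, 2002.
\bibitem{book} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
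\bibitem{azar} M. G. Azar, A. Lazaric, and E. Brunskill, ``Sequential transfer in multi-armed bandit with finite set of models,'' NeurIPS, 2013.
\bibitem{rk} N. R. Rahul and V. Katewa, ``Transfer in sequential multi-armed bandits via reward samples,'' European Control Conference, 2024. arXiv:2403.12428.
\bibitem{w21} Z. Wang, C. Zhang, M. K. Singh, L. D. Riek, and K. Chaudhuri, ``Multitask bandit learning through heterogeneous feedback aggregation,'' AISTATS, 2021. arXiv:2010.15390.
\bibitem{w22} Z. Wang, C. Zhang, and K. Chaudhuri, ``Thompson sampling for robust transfer in multi-task bandits,'' ICML, 2022. arXiv:2206.08556.
\bibitem{rk2} N. R. Rahul and V. Katewa, ``Exploiting adjacent similarity in multi-armed bandit tasks via transfer of reward samples,'' arXiv:2409.19975, 2024.
\bibitem{cl} W. C. Cheung and L. Lyu, ``Online bandits with (biased) offline data: Adaptive learning under distribution mismatch,'' arXiv:2405.02594. Preliminary version in ICML, 2024.
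\bibitem{p25} A. Prevost, T. Mathieu, and O.-A. Maillard, ``Asymptotically optimal problem-dependent bandit policies for transfer learning,'' ACML, 2025. arXiv:2509.19098.
\bibitem{p26} A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard, ``Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds,'' arXiv:2610.21582, 2026.
\bibitem{zs} J. Zimmert and Y. Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{JMLR}, vol. 22, 2021.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' NeurIPS, 2011.
\bibitem{jackson} B. Jackson et al., ``An algorithm for optimal partitioning of data on an interval,'' \emph{IEEE Signal Process. Lett.}, vol. 12, 2005.
\bibitem{seznec} J. Seznec, P. M\'enard, A. Lazaric, and M. Valko, ``A single algorithm for both restless and rested rotting bandits,'' AISTATS, 2020.
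\end{thebibliography}

\end{document}
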